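\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}

\DeclareMathOperator{\sia}{sia}
\DeclareMathOperator{\sar}{sar}
\DeclareMathOperator{\scr}{scr}
\DeclareMathOperator{\pc}{pc}

\title{\LARGE\bf Short Converging Products of Stochastic Matrices:\\ A Proof by Counting Pairs and Triples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic matrix is SIA when its powers tend to a matrix of rank one. Chevalier, Gusev, Hendrickx and Jungers proved that if a set of $n\times n$ stochastic matrices, $n\ge 2$, has an SIA product, then it has one of length at most $(n^3-n)/6$. Their proof rests on the Pin--Frankl bound for synchronizing automata, and through it on a theorem of extremal set theory that is proved by linear algebra.

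We give a self-contained proof of the same bound in which that theorem is replaced by a direct count: $(n^3-n)/6$ is the number of pairs and triples of states. In particular, we obtain a purely combinatorial proof of the Pin--Frankl bound.
\end{abstract}

\section{Introduction}

Call a stochastic matrix $P$ \emph{SIA} (stochastic, indecomposable, aperiodic) if $P^t$ converges, as $t\to\infty$, to a matrix with identical rows. Now consider agents who average their values according to
\[
x(t+1)=P(t)\,x(t),
\]
where a controller picks each $P(t)$ from a set $\mathcal S$ of $n\times n$ stochastic matrices. If some product of members of $\mathcal S$, with repetitions allowed, is SIA, then repeating it drives the agents to consensus. In that case $\mathcal S$ is an \emph{SIA set}, and the least number of factors in such a product is its \emph{SIA-index} $\sia(\mathcal S)$.

Chevalier, Gusev, Hendrickx and Jungers~\cite{CGHJ} introduced this index. Their main bound \cite[Theorem~1 and Section~3.1.1]{CGHJ} states that for $n\ge2$ every SIA set satisfies
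\begin{equation}\label{eq:main}
\sia(\mathcal S)\le\frac{n^3-n}{6}.
\end{equation}
They pass from matrices to automata by a result of~\cite{CHJ}. They then quote the Pin--Frankl bound~\cite{Pin,Frankl}: if an $n$-state automaton has a \emph{reset word}, that is, a word sending all states to one state, then it has one of length at most $(n^3-n)/6$.

The difficulty lies in the quoted bound. Its standard proof builds a reset word greedily, each time shrinking the current set of states by a shortest possible word. Pin~\cite{Pin} observed that a stage of length $m$ starting from $k$ states produces $k$-element sets $X_1,\dots,X_m$ and pairs $R_i\subseteq X_i$ such that $R_i\not\subseteq X_j$ for $j<i$. Frankl's skew two-families theorem~\cite{Frankl} then gives $m\le\binom{n-k+2}{2}$, and these estimates are summed over $k$. Klyachko, Rystsov and Spivak~\cite{KRS} obtained the same estimate. The proofs of it that we know construct linearly independent tensors or polynomials and compare their number with a dimension; see the surveys~\cite{Volkov,SzOpen} for background.

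The \v{C}ern\'y conjecture~\cite{Cerny} predicts that $(n-1)^2$ letters suffice for a reset word. The coefficient $1/6$ was lowered by Szyku{\l}a~\cite{Sz} and Shitov~\cite{Shitov}. A recent preprint of Wang and Dong~\cite{WD}, which also describes intermediate results of Hong and of Gu, reaches $0.111$ asymptotically. These improvements carry over to the SIA-index, but their proofs are considerably more involved than that of Pin and Frankl.

\textbf{Our contribution.}
We prove~\eqref{eq:main} for all $n\ge2$ without Frankl's theorem, without linear independence, and without any estimate for a single stage. We sort the steps of the greedy procedure by the time $\ell$ that remains until the current set next shrinks. The steps with a given $\ell$ turn out to be no more numerous than the pairs and triples of states that need exactly $\ell$ letters to shrink. The total is therefore at most
\[
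\binom n2+\binom n3=\frac{n^3-n}{6}.
\]

This count, which is the proof of Theorem~\ref{thm:count}, is the new ingredient, and we have not found it in the literature. The greedy procedure is classical, as is the count of pairs alone, which gives $(n-1)\binom n2$. The fact that the remaining time falls along a shortest word also underlies Pin's argument. Stages are estimated jointly in \cite[Section~2.8.3]{SzOpen} as well, there for the extension method and by linear algebra. The three propositions of Section~\ref{sec:classes} are known, and we include their short proofs so that no step depends on a citation.

We also recover the comparison of indices in \cite[Theorem~1]{CGHJ} and, for $n\ge3$, the lower bound $n$ on the largest SIA-index. We claim no improved bound, and we do not revisit the other results of~\cite{CGHJ}, such as those on computational complexity.

\textbf{Paper Organization.}
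Section~\ref{sec:classes} recalls the matrix classes (Subsection~\ref{sec:def}), their relations (Subsection~\ref{sec:rel}) and the passage to automata (Subsection~\ref{sec:auto}). Section~\ref{sec:sia} contains the counting argument and the upper bound (Subsection~\ref{sec:upper}), followed by the lower bound (Subsection~\ref{sec:lower}).

\section{Matrix Classes, Indices and Automata}\label{sec:classes}

Throughout, $n\ge2$ and $Q=\{1,\dots,n\}$. All matrices are $n\times n$ and stochastic, that is, nonnegative with unit row sums.

\subsection{Definition of the Classes and Indices}\label{sec:def}

\begin{definition}[Matrix classes]
For a matrix $P$ and $X\subseteq Q$, let $F_P(X)$ be the set of all $j$ with $P(i,j)>0$ for some $i\in X$. The matrix $P$ is
\begin{itemize}
\item \emph{positive-column} if one of its columns has only positive entries;
\item \emph{scrambling} if every two rows have positive entries in a common column;
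\item \emph{Sarymsakov} if, for all disjoint nonempty $X,Y\subseteq Q$, the sets $F_P(X)$ and $F_P(Y)$ intersect or satisfy $|F_P(X)\cup F_P(Y)|>|X\cup Y|$.
\end{itemize}
\end{definition}

\begin{definition}[Indices]
The least lengths of a positive-column, a scrambling and a Sarymsakov product of members of $\mathcal S$ are written $\pc(\mathcal S)$, $\scr(\mathcal S)$ and $\sar(\mathcal S)$. The suprema of the four indices over all SIA sets of $n\times n$ matrices are written $\sia(n)$, $\pc(n)$, $\scr(n)$ and $\sar(n)$.
\end{definition}

Scrambling and Sarymsakov matrices serve only for the comparison of indices. They are not needed for~\eqref{eq:main}.

An \emph{automaton} is a set $\Sigma$ of maps $Q\to Q$. The elements of $Q$ are its \emph{states} and the maps are its \emph{letters}. Words act from left to right, and $iw$ and $Xw$ denote the images of a state $i$ and a set $X$ under a word $w$. The word $w$ \emph{merges} $i$ and $j$ if $iw=jw$, and it is a reset word if $|Qw|=1$. We identify a map $a$ with the \emph{automaton matrix} that has ones in the positions $(i,ia)$ and zeros elsewhere. Words then correspond to products, and reset words to positive-column products.

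\subsection{Relations between the Classes}\label{sec:rel}

The following two facts appear in \cite[Section~2.2]{CGHJ}.

\begin{prop}\label{prop:power}
A matrix $P$ is SIA exactly when one of its powers is positive-column.
\end{prop}
\begin{proof}
If $P$ is SIA, then $\lim P^t$ is stochastic with identical rows. It therefore has a positive column, and so does $P^t$ for large $t$.

Conversely, let all entries in column $j$ of $P^p$ be at least $\varepsilon>0$, and let $x$ be a column vector. The intervals between the least and the greatest entry of $P^tx$ are nested as $t$ grows. For any vector $y$, each entry of $P^py$ is $\varepsilon y_j$ plus $1-\varepsilon$ times a convex combination of entries of $y$. Hence every $p$ steps multiply the length of the interval by at most $1-\varepsilon$, and $P^tx$ tends to a constant vector. Apply this to the standard basis vectors.
\end{proof}

\begin{prop}\label{prop:classes}
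Positive-column matrices are scrambling, and scrambling matrices are Sarymsakov. For automaton matrices the three classes coincide.
\end{prop}
\begin{proof}
The two inclusions are immediate from the definitions. If $P$ is an automaton matrix and $i\ne j$, then $F_P(\{i\})$ and $F_P(\{j\})$ are singletons, so the Sarymsakov condition forces them to be equal. All the ones of $P$ then lie in a single column.
\end{proof}

Consequently all four indices of an SIA set $\mathcal S$ are defined, and
\begin{equation}\label{eq:easy}
\sia(\mathcal S)\le\pc(\mathcal S),\qquad \sar(\mathcal S)\le\scr(\mathcal S)\le\pc(\mathcal S).
\end{equation}

\subsection{From Matrices to Automata}\label{sec:auto}

We use the construction of~\cite{BJO,CHJ}. A map $a\colon Q\to Q$ \emph{lies under} a matrix $A$ if $A(i,ia)>0$ for every $i$. In other words, $a$ selects one positive entry in each row of $A$.

\begin{prop}\label{prop:auto}
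Let $\mathcal S$ be an SIA set, and let $\Sigma$ consist of all maps that lie under some member of $\mathcal S$. Then any two states are merged by a word over $\Sigma$. Moreover, each reset word over $\Sigma$ yields a positive-column product of members of $\mathcal S$ of the same length.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:power}, some product $A_1\cdots A_m$ of members of $\mathcal S$ is positive-column. Given states $i_0\ne j_0$, there are thus sequences $i_0,\dots,i_m$ and $j_0,\dots,j_m$ with $i_m=j_m$ such that all entries $A_s(i_{s-1},i_s)$ and $A_s(j_{s-1},j_s)$ are positive. Let $t$ be least with $i_t=j_t$. For $1\le s\le t$ these two entries lie in different rows of $A_s$, so some map $a_s$ under $A_s$ selects both. The word $a_1\cdots a_t$ merges $i_0$ and $j_0$.

If $Qw=\{q\}$, replace each letter of $w$ by a member of $\mathcal S$ under which it lies. The resulting product is positive in position $(i,iw)=(i,q)$ for every $i$.
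\end{proof}

\section{Bounds on the SIA-index}\label{sec:sia}

\subsection{Upper Bound}\label{sec:upper}

We begin with the counting proof of the Pin--Frankl bound.

\begin{thm}\label{thm:count}
An automaton with $n$ states in which any two states can be merged has a reset word of length at most $\binom n2+\binom n3$.
\end{thm}
\begin{proof}
For $X\subseteq Q$ with $|X|\ge2$, let $d(X)\ge1$ be the length of a shortest word that merges some two distinct states of $X$. Let $c_\ell$ be the number of sets $Y\subseteq Q$ with $|Y|\in\{2,3\}$ and $d(Y)=\ell$.

\textit{Claim: if $d(X)=\ell$, then $|X|\le c_\ell+1$.}
Some word of length $\ell$ merges distinct states $x,y\in X$, and no shorter word merges any two distinct states of $X$. So the pair $\{x,y\}$ and the $|X|-2$ triples $\{x,y,z\}$ with $z\in X\setminus\{x,y\}$ are all counted by $c_\ell$. This proves the claim.

Start with $X=Q$. As long as $|X|\ge2$, make the following step: take a shortest word that merges two distinct states of $X$, and replace $X$ by its image under the first letter of that word. If this does not decrease $|X|$, then it decreases $d(X)$, because the rest of the word merges two distinct states of the new set.

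It follows that the steps made from sets with $d(X)=\ell$ are made from sets of pairwise different sizes. By the claim these sizes lie in $\{2,\dots,c_\ell+1\}$, so there are at most $c_\ell$ such steps. The procedure therefore stops after at most
\[
\sum_{\ell\ge1}c_\ell=\binom n2+\binom n3
\]
steps, and the letters applied form a reset word.
\end{proof}

We can now deduce the theorem of Chevalier, Gusev, Hendrickx and Jungers.

\begin{thm}\label{thm:main}
For every $n\ge2$,
\[
\sia(n)\le\sar(n)=\scr(n)=\pc(n)\le\frac{n^3-n}{6}.
\]
\end{thm}
\begin{proof}
Let $\mathcal S$ be an SIA set and let $\Sigma$ be the automaton of Proposition~\ref{prop:auto}. By that proposition, Theorem~\ref{thm:count} applies to $\Sigma$, and together with~\eqref{eq:easy} we obtain
\[
\sia(\mathcal S)\le\pc(\mathcal S)\le\pc(\Sigma)\le\binom n2+\binom n3=\frac{n^3-n}{6}.
\]
This proves~\eqref{eq:main}, and indeed $\sia(n)\le\pc(n)\le(n^3-n)/6$.

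The set $\Sigma$ has a positive-column product, so it is itself an SIA set. Proposition~\ref{prop:classes} gives $\pc(\mathcal S)\le\pc(\Sigma)=\sar(\Sigma)\le\sar(n)$. Thus $\pc(n)\le\sar(n)$, while $\sar(n)\le\scr(n)\le\pc(n)$ by~\eqref{eq:easy}.
\end{proof}

To see the count at work, consider the \v{C}ern\'y automaton $\mathcal C_n$~\cite{Cerny}. Its states are the residues modulo $n$. The letter $a$ adds $1$, and the letter $b$ sends $0$ to $1$ and fixes the other states.

\begin{ex}
In $\mathcal C_4$ the pairs $01,03,23,12,02,13$ have $d=1,2,3,4,5,6$, and the triples $012,013,023,123$ have $d=1,1,2,3$. Hence $(c_1,\dots,c_6)=(3,2,2,1,1,1)$. The procedure makes ten steps:
\[
\begin{array}{c|cccccccccc}
X&0123&123&023&013&13&02&12&23&03&01\\ \hline
d(X)&1&3&2&1&6&5&4&3&2&1\\
\text{letter}&b&a&a&b&a&b&a&a&a&b
\end{array}
\]
Each value $\ell$ occurs exactly $c_\ell$ times, so the count is exact for this run.
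\end{ex}

\subsection{Lower Bound}\label{sec:lower}

The same automata show that $\sia(n)\ge n$ for $n\ge3$. In \cite[Section~3.1.3]{CGHJ} this is derived from known results on the length and the letter counts of their reset words. It is enough to follow a single state.

\begin{prop}
For $n\ge3$, the set $\mathcal C_n$ is SIA and $\sia(\mathcal C_n)=n$.
\end{prop}
\begin{proof}
The word $a^{n-1}b$ fixes $1$ and sends every other state $i$ to $i-1$. Its $(n-1)$st power is a reset word, so it is SIA by Proposition~\ref{prop:power}.

Conversely, let $w$ be SIA. Then $Qw^p=\{q\}$ for some $p$ and $q$, and $qw=(qw^p)w=(qw)w^p=q$. The word $w$ contains $a$, since every power of $b$ fixes $n-1\ge2$ states. Each letter advances a state by $0$ or $1$ around the cycle, and $a$ always advances it by $1$. The total advance of $q$ under $w$ is thus a positive multiple of $n$, so $w$ has at least $n$ letters.
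\end{proof}

\section*{Conclusion}

The bound $(n^3-n)/6$, both for the SIA-index and for reset words, follows from comparing the steps of the greedy procedure with the pairs and triples of states. The comparison controls the total length of the word. It does not reprove Frankl's estimate $\binom{n-k+2}{2}$ for a single stage, but it shows that this estimate is not needed for the total.

Like the original proof, ours produces a product that already has a positive column, so it gains nothing from the freedom to repeat the product. Using that freedom is necessary to approach the bound $\sia(n)\le2n$ conjectured in~\cite{CGHJ}, since $\pc(\mathcal C_n)=(n-1)^2$~\cite{Cerny}.

\begin{thebibliography}{99}

\bibitem{BJO} V.~D. Blondel, R.~M. Jungers, and A.~Olshevsky. On primitivity of sets of matrices. \emph{Automatica}, 61:80--88, 2015. arXiv:1306.0729.

\bibitem{Cerny} J.~\v{C}ern\'y. Pozn\'amka k homog\'ennym experimentom s kone\v{c}n\'ymi automatmi. \emph{Matematicko-fyzik\'alny \v{C}asopis SAV}, 14(3):208--216, 1964.

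\bibitem{CGHJ} P.-Y. Chevalier, V.~V. Gusev, J.~M. Hendrickx, and R.~M. Jungers. Sets of stochastic matrices with converging products: bounds and complexity. arXiv:1712.02614, 2017.

\bibitem{CHJ} P.-Y. Chevalier, J.~M. Hendrickx, and R.~M. Jungers. Reachability of consensus and synchronizing automata. In \emph{IEEE Conference on Decision and Control}, 2015. arXiv:1505.00144.

\bibitem{Frankl} P.~Frankl. An extremal problem for two families of sets. \emph{European Journal of Combinatorics}, 3:125--127, 1982.

\bibitem{KRS} A.~A. Klyachko, I.~K. Rystsov, and M.~A. Spivak. An extremal combinatorial problem associated with the bound on the length of a synchronizing word in an automaton. \emph{Cybernetics}, 23:165--171, 1987.

\bibitem{Pin} J.-\'E. Pin. On two combinatorial problems arising from automata theory. \emph{Annals of Discrete Mathematics}, 17:535--548, 1983.

\bibitem{Shitov} Y.~Shitov. An improvement to a recent upper bound for synchronizing words of finite automata. \emph{Journal of Automata, Languages and Combinatorics}, 24:367--373, 2019.

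\bibitem{Sz} M.~Szyku{\l}a. Improving the upper bound on the length of the shortest reset word. In \emph{STACS}, 2018.

\bibitem{SzOpen} M.~Szyku{\l}a. Synchronizing automata: open problems. arXiv:2608.24245, 2026.

\bibitem{Volkov} M.~V. Volkov. Synchronization of finite automata. \emph{Russian Mathematical Surveys}, 77(5):819--891, 2022.

\bibitem{WD} Q.~Wang and D.~Dong. An asymptotic bound of $0.111n^3$ for the reset thresholds of synchronizing automata. arXiv:2612.32328, 2026.

\end{thebibliography}

\end{document}
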